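# Resonant Sample Sizes in the Simulation of Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Rotation sampling couples $k$ parallel replications of a finite Markov chain so that the variance of the sample mean reward exceeds order $1/k^2$ by at most a logarithmic factor. This paper asks whether a good choice of $k$ can remove that factor. We call a chain *resonant* if, along some infinite sequence of $k$, the variance is $O(1/k^2)$ for all rewards. We find all resonant nearest neighbor chains, and all resonant finite chains with algebraic transition probabilities.

A nearest neighbor chain is resonant exactly when its transition probabilities lie in the field of a Pisot number $\beta$ and the nonzero eigenvalues of its transient block have moduli that are rational powers of $\beta$. The general criterion is similar, except that a multiple pole in the generating functions of a tour forces $\beta$ to be an integer or a quadratic unit. For a nonresonant chain, no coupling that preserves the conditional law of each step attains order $1/k^2$ for all rewards along any sequence. For nearest neighbor chains with nondegenerate rewards, resonance is also the only obstacle to asymptotic normality. The M/M/1 queue with capacity $n$ and activity level $\rho$ is resonant for $n=1$ exactly when $1+1/\rho$ is a Pisot number, for $n=2$ at exactly three values of $\rho$, and for $n\ge3$ never.

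## Introduction

An experimenter ordinarily regards the number of replications as a measure of effort, whose size matters but whose arithmetic does not. Correlated sampling can change this. Fishman (1981) simulates $k$ tours of a finite Markov chain in parallel and moves the replications in each state by rotation sampling, an antithetic plan of Fishman and Huang (1983). He bounds the variance by $O((\ln k/k)^2)$ and argues that normality is lost in exchange. Fishman (1983) treats countable band chains, and the array-RQMC method of L'Ecuyer, Lécot and Tuffin (2008) extends the parallel approach to general state spaces. The rotor walks of Holroyd and Propp (2010) have error $O(1/k)$ with no logarithm, but their paths are deterministic and are not replications of the chain.

Under rotation sampling all the error comes from rounding, so some values of $k$ are better than others. Suppose that a tour continues at each step with probability $1/3$ and that $k=3^m$. Then nothing random happens until one replication remains, and the variance is $O(1/k^2)$. The same order holds if the probability is $(\sqrt5-1)/2$ and $k$ is a Fibonacci number, although no step is then exact. For probability $2/3$, as we show, no sequence of $k$ works. The present paper determines which chains admit such sequences. We have found no earlier treatment of this question.

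The answer involves *Pisot numbers*, the real algebraic integers greater than 1 whose other conjugates lie in the open unit disk. Our tools have precedents in number theory. Pisot (1938) characterized these numbers by the closeness of their powers to integers. We reach his theorem by a limiting argument familiar from the Fourier analysis of self-similar measures; see Salem (1963) and Rapaport (2022). Senge and Straus (1973) showed that large integers cannot have bounded digit sums in two multiplicatively independent bases. Stewart (1980) made this effective with linear forms in logarithms, and Ziegler (2018) extended it to simple recurrences with dominant roots. We adapt Stewart's method, since the recurrences that arise here may have several roots of equal modulus as well as multiple roots.

Section 1 reduces the variance, for every $k$, to an arithmetic sum. Section 2 gives the criterion for the nearest neighbor model and its bearing on normality. Section 3 solves the queueing model of Fishman's experiments. Section 4 contains the main theorem, for general chains, and Section 5 lists open issues. The Appendix contains the proofs.

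## 1. The Parallel Model

Consider an irreducible chain on $\{0,1,\dots,n\}$ with transition probabilities $p_{ij}$. A tour starts in state 0 and ends on its first return there. Let $Q$ be the transition matrix with column 0 replaced by zeros, and let $x(t)$ be row 0 of $Q^t$. The probability that step $t\ge1$ of a tour leads from $i$ to $j$ is

$$a_{ij}(t)=x_i(t-1)\,p_{ij}. \tag{1}$$

Run $k$ tours in parallel. Let $K_i(t)$ count the unfinished tours in state $i$ after step $t$, so that $K(0)=(k,0,\dots,0)$. Let $K_{ij}(t)$ count those that move from $i$ to $j$ on step $t$, and put $N_{ij}=\sum_tK_{ij}(t)$. If such a move earns the reward $A_{ij}$, then

$$R_k=\frac1k\sum_{i,j}A_{ij}N_{ij}$$

is an unbiased estimator of the mean reward $\mu$ per tour.

Call a coupling of the tours *stepwise* if, given the past of all $k$ tours, each unfinished tour moves according to its row of the transition matrix. Independent sampling and array-RQMC are stepwise. So is rotation sampling, which drives the $K$ tours in a state by $K$ equally spaced points on the circle, rotated at random. With $q_{ij}=\sum_{l\le j}p_{il}$ and $q_{i,-1}=0$, its counts are

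$$K_{ij}(t)=\lfloor K_i(t-1)q_{ij}+U_{it}\rfloor-\lfloor K_i(t-1)q_{i,j-1}+U_{it}\rfloor, \tag{2}$$

where the $U_{it}$ are independent and uniform on $[0,1)$.

Let $h_j$ be the mean reward collected from state $j\ge1$ until the tour ends. Put $h_0=0$ and $g_{ij}=A_{ij}+h_j$. Let $j_1<\dots<j_s$ be the states with $p_{ij}>0$. Call the rewards *nondegenerate* if, for each $i$, no nonempty subfamily of the differences $g_{ij_r}-g_{ij_{r+1}}$, $r<s$, sums to zero. Since $A\mapsto g$ is a linear bijection, this excludes only finitely many hyperplanes.

Finally, write $\|y\|$ for the distance from $y$ to the nearest integer and define

$$D(k)=\sum_{t\ge1}\sum_{i,j}\|k\,a_{ij}(t)\|. \tag{3}$$

**Theorem 1.** There are constants $c,C>0$, depending only on the chain and the rewards, such that for every $k$:

(i) Under any stepwise coupling, $\sum_{i,j}\operatorname{var}N_{ij}\ge cD(k)$.

(ii) Under rotation sampling, $k^2\operatorname{var}R_k\le CD(k)$.

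(iii) Under rotation sampling with nondegenerate rewards, $k^2\operatorname{var}R_k\ge cD(k)$.

Since $a_{ij}(t)$ decays geometrically, $D(k)=O(\ln k)$. The issue is whether the roughly $\ln k$ rounding errors in (3) can be made to have a bounded sum. By Theorem 1, the chain is resonant in the sense of the abstract exactly when

$$\liminf_{k\to\infty}D(k)<\infty. \tag{4}$$

By (i), the same condition decides whether any stepwise coupling attains order $1/k^2$ for all rewards along a sequence.

## 2. Resonance in the Nearest Neighbor Model

In this model $p_{01}=1$, and state $i\ge1$ leads to $i-1$ or to $\min(i+1,n)$, each with positive probability. The probabilities may be arbitrary real numbers. Let $Q_*$ be the block of $Q$ on states $1,\dots,n$. Let $\psi=1.3247\ldots$ be the real root of $u^3=u+1$, which is the least Pisot number (Siegel 1944).

**Theorem 2.** For a nearest neighbor chain:

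(i) The chain is resonant if and only if there is a Pisot number $\beta$ such that every $p_{ij}$ lies in $\mathbb Q(\beta)$ and the modulus of every nonzero eigenvalue of $Q_*$ is a rational power of $\beta$.

(ii) In that case there are positive integers $L,\Lambda$ such that $D(k)$ is bounded on the integers nearest to $L\beta^{\Lambda m}$, $m=1,2,\dots$.

(iii) If the chain is resonant, the largest eigenvalue of $Q_*$ is the reciprocal of a Pisot number. In particular it is at most $1/\psi=0.7548\ldots$.

Part (ii) places a good sample size within a bounded factor of any budget. Part (iii) rules out resonance whenever the tail of the tour length decays slowly.

The sum $D(k)$ also settles the question of normality, sequence by sequence.

**Theorem 3.** Consider a nearest neighbor chain with nondegenerate rewards under rotation sampling. Along any sequence $k\to\infty$, the variable $(R_k-\mu)/(\operatorname{var}R_k)^{1/2}$ converges in law to the standard normal if and only if $D(k)\to\infty$. In particular, it converges along all the integers if and only if the chain is not resonant.

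The loss of normality that Fishman describes therefore occurs, in this model, precisely when the logarithmic factor disappears along a subsequence. The theorem covers all rewards that depend only on the state being left and are positive on $1,\dots,n$, since $h_j$ is then strictly increasing.

## 3. An Illustration

The jump chain of the M/M/1 queue with capacity $n$ and activity level $\rho>0$ is the nearest neighbor chain with $p_{i,i-1}=1/(1+\rho)$. Let $\chi=1.4432\ldots$ be the Pisot number that solves $u^5-u^4-u^3+u^2-1=0$.

**Theorem 4.** For this queue:

(i) If $n=1$, the chain is resonant if and only if $1+1/\rho$ is a Pisot number.

(ii) If $n=2$, it is resonant if and only if $\rho$ is one of the three values in Table 1.

(iii) If $n\ge3$, it is never resonant.

(iv) If $n=1$ and $\rho=1/2$, then $D(3^m)$ is bounded but $D(2^m)\to\infty$.

**Table 1.** Resonant activity levels for $n=2$

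| $\rho$ | Approximate value | Eigenvalues of $Q_*$ |
|---|---|---|
| $\psi^{-4}$ | 0.3247 | $\psi^{-2},\ -\psi^{-4}$ |
| $(\chi-1/\chi)^2$ | 0.5631 | $\chi^{-1},\ -\chi^{-3}$ |
| $\psi^{-1}$ | 0.7549 | $\psi^{-1},\ -\psi^{-4}$ |

Fishman's experiments take $n\in\{1,3,7\}$, $\rho\in\{0.5,0.9\}$ and $k=2^m$. Exactly one of these six chains is resonant, and by (iv) the powers of 2 miss its resonance.

## 4. General Finite Chains

The functions $G_{ij}(z)=\sum_ta_{ij}(t)z^t$ are rational. Let $\Theta$ be the set of their poles. Each pole is the reciprocal of an eigenvalue of $Q$ and has modulus greater than 1.

**Theorem 5.** Assume that either

- all the $p_{ij}$ are algebraic, or
- $p_{01}=1$ and states $1,\dots,n$ communicate without passing through 0.

Then the chain is resonant if and only if there is a Pisot number $\beta$ with the following three properties.

(i) Each $\theta\in\Theta$ satisfies $\theta^N=\beta^\nu$ for some positive integers $N,\nu$.

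(ii) For some real $\kappa>0$, we have $a_{ij}(t)\in\kappa\,\mathbb Q(\beta)$ for all $i,j$ and all large $t$.

(iii) Either all poles of all the $G_{ij}$ are simple, or $\beta$ is an integer or a quadratic unit.

The three properties imply resonance without either assumption.

For rational probabilities the criterion reduces to (i) with an integer $\beta\ge2$. Indeed, the conjugates of a pole are then poles. Hence $\beta^\nu$ has no conjugate inside the unit disk, which forces $\beta$ to be an integer. Properties (ii) and (iii) are then automatic.

Property (iii) has no counterpart in the nearest neighbor model. Let a tour pass through one state with holding probability $1/\beta$, where $\beta$ is a Pisot number. This chain is always resonant. With two such states in series, it is resonant for the golden ratio but not for $\psi$. The reason is that a double pole imposes an arithmetic condition on the exponent $m$ in $k\approx L\beta^m$ as well as on $k$. Accordingly, the sample sizes that we construct for multiple poles are towers of exponentials.

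The assumption in Theorem 5 cannot be dropped. Let $p_{01}=s$, $p_{02}=1-s$, $p_{11}=1/2$ and $p_{22}=1/3$, with all other moves leading to 0. Then $\Theta=\{2,3\}$ and (i) fails. The fractions $2^a/(2^a+3^b)$ with $a,b\ge m$ are dense in $(0,1)$ for every $m$. By Baire's theorem there is an $s$ such that $|ks-2^a|<1$ for infinitely many $k=2^a+3^b$. On these $k$ the sum $D(k)$ is bounded.

## 5. Unresolved Issues

**Rate of growth.** For a nonresonant chain we prove $D(k)\to\infty$ but give no rate valid for all $k$. The constants in Theorem 1 also depend on the chain, so the results do not predict the gain at a particular moderate $k$.

**Normality.** The proof of Theorem 3 uses the monotonicity of the counts (2) in $K_i(t-1)$. This can fail when a state has three or more successors, and we have not proved normality in that case.

**Infinite state space.** For countable chains the $G_{ij}$ need not be rational, and our classification does not apply.

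## APPENDIX

Constants $c,C$ are independent of $k$ and may change from line to line. We prove Theorem 5 before Theorems 2–4.

### Proof of Theorem 1

Put

$$\xi_{ij}(t)=K_{ij}(t)-p_{ij}K_i(t-1),\qquad S=\sum_{t,i,j}E\,\xi_{ij}(t)^2,\qquad Z(t)=K(t)-kx(t),$$

and let $\tau=\max_i\sum_{t\ge0}\sum_j(Q^t)_{ij}<\infty$. Under a stepwise coupling the $\xi_{ij}(t)$ are martingale differences. Their sums converge in mean square because tour lengths have geometric tails. We have $Z(0)=0$, $Z_0(t)=0$, and

$$K_{ij}(t)-ka_{ij}(t)=p_{ij}Z_i(t-1)+\xi_{ij}(t),\qquad Z_j(t)=\sum_i\big[K_{ij}(t)-ka_{ij}(t)\big]\quad(j\ge1). \tag{A.1}$$

Iterating gives $\sum_t|Z(t)|_1\le\tau\sum|\xi_{ij}(t)|$. Since $K_{ij}(t)$ is an integer, (A.1) then gives $D(k)\le(1+\tau)\sum|\xi_{ij}(t)|$.

For an integer valued $Y$ with an independent copy $Y'$,
$$E|Y-EY|\le E|Y-Y'|\le E(Y-Y')^2=2\operatorname{var}Y.$$
Applying this conditionally on the past yields

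$$D(k)\le2(1+\tau)S. \tag{A.2}$$

Since $\sum_t\xi_{ij}(t)=N_{ij}-p_{ij}\sum_lN_{il}$, we have $S\le C\sum\operatorname{var}N_{ij}$. This proves (i).

Now assume (2). Given the past, $K_{ij}(t)$ is an unbiased rounding of $y=p_{ij}K_i(t-1)$ to an adjacent integer. Its conditional variance is $v(y)=\{y\}(1-\{y\})\le\|y\|$, where $\{y\}$ is the fractional part.

Let $b$ be the integer nearest to $ka_{ij}(t)$. Given the past, $K_{ij}(t)-b$ cannot take both signs. Hence

$$E\big[\,|K_{ij}(t)-b|\ \big|\ \text{past}\big]=|y-b|\le p_{ij}|Z_i(t-1)|+\|ka_{ij}(t)\|.$$

By (A.1),
$$E|Z_j(t)|\le\sum_i\big(p_{ij}E|Z_i(t-1)|+2\|ka_{ij}(t)\|\big),$$
so $\sum_tE|Z(t)|_1\le2\tau D(k)$. Since $v(y)\le|y-b|$, it follows that

$$S\le(1+2\tau)D(k). \tag{A.3}$$

The sum $\sum_jp_{ij}g_{ij}$ equals $h_i$ for $i\ge1$ and $\mu$ for $i=0$. Telescoping therefore gives

$$k(R_k-\mu)=\sum_t\sum_{i,j}g_{ij}\xi_{ij}(t). \tag{A.4}$$

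The Cauchy–Schwarz inequality and (A.3) prove (ii).

For (iii), note that different states $i$ contribute conditionally independent terms to (A.4). Given the past, and up to a constant,

$$\sum_jg_{ij}K_{ij}(t)=\sum_{r<s}(g_{ij_r}-g_{ij_{r+1}})\,\lfloor K_i(t-1)q_{ij_r}+U_{it}\rfloor.$$

If $U_{it}$ is replaced by an independent copy, the floors that change all move by 1 in the same direction. By nondegeneracy, the sum changes by at least a fixed $\delta>0$ whenever any $K_{ij}(t)$ changes. Its conditional variance is therefore at least $\delta^2\max_jv(p_{ij}K_i(t-1))$. Thus $k^2\operatorname{var}R_k\ge cS$, and (A.2) proves (iii). ∎

### Three Lemmas

Fix an infinite set $\mathcal K$ of positive integers, which we may shrink to an infinite subset finitely many times. Call a real sequence $b(0),b(1),\dots$ *quiet* if

- $B(z)=\sum b(t)z^t$ is rational with no pole in the closed unit disk, and
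- $\sum_t\|kb(t)\|$ is bounded for $k\in\mathcal K$.

Quietness is preserved when $B$ is multiplied by an integer polynomial and when $t$ is restricted to an arithmetic progression.

**Lemma 1.** If $b$ is quiet, every pole $\theta$ of $B$ is an algebraic integer. Each conjugate of $\theta$ of modulus at least 1 is a pole of $B$ of modulus $|\theta|$.

*Proof.* For large $t$ write $b(t)=\sum_\theta\pi_\theta(t)\theta^{-t}$ with nonzero polynomials $\pi_\theta$. Let $r$ be the least modulus of a pole, and let $d$ be the largest degree of $\pi_\theta$ with $|\theta|=r$. Let $\Theta^*$ be the set of poles that attain both. Choose $t_k\to\infty$ so that $kt_k^dr^{-t_k}$ stays between two positive constants. Along a subsequence, for every $s\ge0$,

$$kb(t_k-s)\to y(s)=\sum_{\theta\in\Theta^*}c_\theta\theta^s,\qquad c_\theta\ne0. \tag{A.5}$$

Passing to the limit in finite sums gives $\sum_s\|y(s)\|<\infty$.

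The next step is Pisot's argument. Let $I(s)$ be the integer nearest to $y(s)$, and consider the determinant of $(I(i+j))_{0\le i,j\le m}$. Apply the linear recurrence of $y$ to the rows, starting with the last. Apart from the first $|\Theta^*|$ rows, whose norms are at most $C^m$, row $i$ then has norm at most some $\epsilon_i$, independent of $m$, with $\epsilon_i\to0$. By Hadamard's inequality the determinant tends to 0. Being an integer, it vanishes for all large $m$.

Kronecker's criterion shows that $\sum I(s)z^s$ is rational. By Fatou's theorem on integer power series, its reduced denominator $w$ can be taken in $\mathbb Z[z]$ with $w(0)=1$. (For both facts see Salem 1963, Chapter I.)

The rational function $\sum(y(s)-I(s))z^s$ has summable coefficients, so it has no pole in the closed disk. The zeros of $w$ there are therefore exactly the numbers $1/\theta$ with $\theta\in\Theta^*$. This proves the lemma for $\theta\in\Theta^*$. Comparing residues also shows that the $c_\theta$ are algebraic.

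Now multiply $B$ by the minimal polynomial of some $\theta\in\Theta^*$. The product is quiet, has fewer poles counted with multiplicity, and retains every pole outside $\Theta^*$. Induction completes the proof. ∎

**Lemma 2.** Let $b$ be quiet, and let $F\in\mathbb Z[z]$ be a nonzero polynomial such that $H=FB$ is a polynomial. After shrinking $\mathcal K$, there are polynomials

$$P_k(z)=\sum_{j=1}^J e_jz^{m_j},\qquad 0\le m_j=m_j(k)\le C\ln k,$$

with fixed $J$ and fixed signs $e_j=\pm1$, such that

$$P_k^{(i)}(\theta)=kH^{(i)}(\theta)+O(1) \tag{A.6}$$

whenever $\theta$ is a zero of $F$ of multiplicity greater than $i$.

*Proof.* Round each coefficient of $kB$ to the nearest integer. This gives a polynomial $I_k$ of degree $O(\ln k)$, and the coefficients of $E_k=kB-I_k$ have bounded $\ell^1$ norm.

We have $FI_k=kH-FE_k$. Let $-P_k$ be the part of $FI_k$ in degrees above $\deg H$. It has integer coefficients and bounded $\ell^1$ norm, so it has the stated form on a subsequence. The polynomial $FI_k+P_k-kH$ has bounded degree and bounded coefficients. Differentiating it $i$ times at $\theta$ gives (A.6). ∎

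For the third lemma, let $X\to\infty$ along a sequence and put $\ell=\ln\ln X$. Let $\operatorname{ht}$ denote the absolute logarithmic Weil height. Call a quantity that depends on $X$

- *tame* if it lies in a fixed number field and has height at most $\ell^C$ for some $C$;
- *negligible* if, for every $C$, its modulus is eventually at most $\exp(-\ell^C)$.

Sums, products and quotients of tame numbers are tame. By Liouville's inequality, a nonzero tame $\gamma$ satisfies $|\ln|\gamma||\le\ell^C$ for some $C$.

We use two published estimates.

- (Baker and Wüstholz 1993.) Let $\eta_1,\eta_2,\eta_3$ be nonzero elements of a fixed number field, and let $b_1,b_2,b_3$ be integers of modulus at most $M$, where $M\ge2$. If $\Gamma=\prod\eta_i^{b_i}\ne1$, then $\ln|\Gamma-1|\ge-C\ln M\prod\max(1,\operatorname{ht}\eta_i)$.
- (See Ziegler 2018, Lemma 3.) If the algebraic numbers $\alpha,\tilde\alpha$ are multiplicatively independent, then $\operatorname{ht}(\alpha^m\tilde\alpha^{-\tilde m})\ge c\max(|m|,|\tilde m|)$.

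**Lemma 3.** Let $\alpha,\tilde\alpha$ be fixed algebraic numbers of modulus greater than 1.

(i) Let $Y=\sum_{j=1}^J\gamma_j\alpha^{m_j}\ne0$, with $J$ fixed, $\gamma_j$ tame and $m_j$ integers. Along a subsequence, $Y=\gamma\alpha^m(1+\varepsilon)$ with $m$ an integer, $\varepsilon$ negligible, and $\gamma$ a tame element of $\mathbb Q(\alpha,\gamma_1,\dots,\gamma_J)$.

(ii) Suppose that $X=\gamma\alpha^m(1+\varepsilon)=\tilde\gamma\tilde\alpha^{\tilde m}(1+\tilde\varepsilon)$, with $m,\tilde m$ integers, $\gamma,\tilde\gamma$ tame and $\varepsilon,\tilde\varepsilon$ negligible. Then eventually $\gamma\alpha^m=\tilde\gamma\tilde\alpha^{\tilde m}$. Moreover $\alpha^a=\tilde\alpha^b$ for some positive integers $a,b$.

*Proof.* Pass to a subsequence on which the order of the $m_j$ is fixed and each ratio $\ln(2+|m_i-m_j|)/\ln\ell$ either stays bounded or tends to infinity. The bounded cases partition the indices into *blocks*. The sum over a block is a tame number times $\alpha^m$, where $m$ is any exponent in the block. We may assume that each block sum vanishes always or never. Distinct blocks are farther apart than every power of $\ell$. By Liouville's inequality, the highest nonvanishing block sum therefore equals $Y$ up to a negligible relative error. This proves (i).

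In (ii), Liouville's inequality shows that $m$ and $\tilde m$ are positive and of exact order $\ln X$. Put $\Gamma=(\gamma/\tilde\gamma)\alpha^m\tilde\alpha^{-\tilde m}$. Then $\Gamma-1$ is negligible, whereas the first estimate gives $\Gamma=1$ or $|\Gamma-1|\ge\exp(-\ell^C)$. Hence eventually $\Gamma=1$, and $\alpha^m\tilde\alpha^{-\tilde m}$ is tame. Since $\ell^C=o(\ln X)$, the second estimate shows that $\alpha$ and $\tilde\alpha$ are multiplicatively dependent. The exponents $a,b$ can be taken positive because both moduli exceed 1. ∎

### Proof of Theorem 5: Necessity

If $\Theta$ is empty, the three properties hold with $\beta=2$. Assume otherwise, and let $D$ be bounded on $\mathcal K$. Every sequence $a_{ij}$, with $a_{ij}(0)=0$, is then quiet.

*Step 1: the probabilities are algebraic.* Only the second assumption needs an argument. Form the limits (A.5) for all the $a_{ij}$ at once, choosing $r$, $d$ and $t_k$ for the whole family. The limits $y_{ij}(s)$ are nonnegative and not all zero. They are algebraic by the proof of Lemma 1. Each $y_{ij}$ either vanishes identically or is nonzero for infinitely many $s$.

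Put $y_i=\sum_jy_{ij}$. By (1), we have $y_0=0$, $y_{ij}=p_{ij}y_i$, and $y_j(s)=\sum_iy_{ij}(s+1)$ for $j\ge1$. Since states $1,\dots,n$ communicate, no $y_i$ with $i\ge1$ vanishes identically. Hence $p_{ij}=y_{ij}(s)/y_i(s)$, for a suitable $s$, is algebraic.

*Step 2: a representation of $k$.* Let $b$ be a quiet sequence of algebraic numbers. Lemma 1 supplies an $F$ as in Lemma 2. Suppose that $\theta$ is a pole of $B$ and that $\eta=H^{(i)}(\theta)\ne0$ for some $i$ below the multiplicity of $\theta$ in $F$. Every pole has such an $i$, and $\eta$ is algebraic.

Take $X=k$. Since $m_j\le C\ln k$, the integer coefficients of $P_k^{(i)}$ are tame. Also $1/k$ is negligible. Thus (A.6) and Lemma 3(i) give

$$k=(\gamma/\eta)\,\theta^m(1+\varepsilon),\qquad \gamma\in\mathbb Q(\theta)\ \text{tame},\quad\varepsilon\ \text{negligible}. \tag{A.7}$$

*Step 3: property (i).* Since the coefficients of the $G_{ij}$ are nonnegative, Pringsheim's theorem gives a positive pole $\theta_1\in\Theta$. By (A.7) and Lemma 3(ii), there is an $N_0$ such that $\theta^{N_0}$ is a positive integer power of $\theta_1$ for every $\theta\in\Theta$. Put $\beta=\theta_1^{N_0}$ and $N=N_0^2$. Then each $\theta^N$ is a positive integer power of $\beta$.

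By Lemma 1, $\beta$ is an algebraic integer. Any conjugate of $\beta$ of modulus at least 1 has the form $\theta^{N_0}$ with $\theta\in\Theta$ and $|\theta|=\theta_1$. That number is positive, so it equals $\beta$. Hence $\beta$ is a Pisot number.

*Step 4: property (ii).* Consider the finitely many quiet sequences $b(u)=a_{ij}(t_0+Nu)$, where $t_0$ ranges over $N$ consecutive large integers. Each has the form

$$b(u)=\sum_\alpha\pi_\alpha(u)\alpha^{-u}\qquad(u\ge0), \tag{A.8}$$

where the $\alpha$ are positive powers of $\beta$. Distinct powers of $\beta$ are not conjugate. We can therefore choose $F$ to vanish at each $\alpha$ to exactly the order $o_\alpha$ of the pole, and then $H(\alpha)\ne0$.

Take any two nonzero numbers $\eta=H^{(i)}(\alpha)$ with $i<o_\alpha$, from the same or different sequences. Comparing their representations (A.7) by Lemma 3(ii) shows that their ratio lies in $\mathbb Q(\beta)$. So all these numbers lie in $\kappa\,\mathbb Q(\beta)$ for one $\kappa>0$.

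The coefficients of the principal part of $B=H/F$ at $\alpha$ are $\mathbb Q(\beta)$-linear combinations of the $H^{(i)}(\alpha)$ with $i<o_\alpha$. By (A.8), $B$ is the sum of its principal parts. Hence $b(u)\in\kappa\,\mathbb Q(\beta)$.

*Step 5: property (iii).* Suppose that some $G_{ij}$ has a multiple pole. Up to a polynomial, $G_{ij}(z)$ is the sum of the functions $z^{t_0}B(z^N)$ from Step 4. So one of the $B$ has a multiple pole $\alpha$. Put $\omega=\alpha H'(\alpha)/H(\alpha)$, which lies in $\mathbb Q(\beta)$ by Step 4. Using (A.6) with $i=0$ and $i=1$ gives

$$\sum_je_j\alpha^{m_j}=kH(\alpha)+O(1),\qquad\sum_je_j(m_j-\omega)\alpha^{m_j}=O(1). \tag{A.9}$$

Divide the indices into blocks as in Lemma 3, with $X=k$. Let $\mathcal B$ be the highest block on which the first sum does not vanish, and let $M$ be one of its exponents. Then $M$ is of exact order $\ln k$.

The second sum must vanish on $\mathcal B$. Otherwise its highest nonvanishing block would lie at or above $\mathcal B$, and the whole sum would be unbounded. With $s_j=m_j-M$ we obtain the exact identity

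$$M\sum_{j\in\mathcal B}e_j\alpha^{s_j}=\sum_{j\in\mathcal B}e_j(\omega-s_j)\alpha^{s_j}, \tag{A.10}$$

in which both sums are nonzero and $|s_j|\le(\ln M)^C$.

Now change scale and take $X=M$. The numbers $\omega-s_j$ have height $O(\ln\ln M)$, so they are tame on this scale. Applying Lemma 3(i) to both sums in (A.10) gives $M=\gamma\alpha^m(1+\varepsilon)$.

Let $\sigma$ be any embedding of $\mathbb Q(\beta)$ other than the identity, and put $\tilde\alpha=1/\sigma(\alpha)$, so that $|\tilde\alpha|>1$. Apply $\sigma$ to (A.10), which leaves the integer $M$ fixed. The same argument gives $M=\tilde\gamma\tilde\alpha^{\tilde m}(1+\tilde\varepsilon)$.

By Lemma 3(ii), $\alpha^a=\tilde\alpha^b$ with $a,b>0$. Since $\alpha$ and $\tilde\alpha$ have the same positive height, $a=b$. Thus $|\sigma(\alpha)|=1/\alpha$ for every such $\sigma$. If $\beta$ has degree $d$, the norm of $\alpha$ has modulus $\alpha^{2-d}$. This is a positive integer, so either $d=1$, or $d=2$ and $\alpha$ is a unit. Since $\alpha$ is a power of $\beta$, property (iii) follows. ∎

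### Proof of Theorem 5: Sufficiency

If $\Theta$ is empty, (3) has a bounded number of nonzero terms. Assume otherwise. If $\beta$ is a quadratic unit, replace it by $\beta^2$, so that its conjugate is $1/\beta$. Choose one $N$ that serves for all poles in (i), and let $\Lambda$ be a common multiple of the exponents $\nu$. Let $d+1$ be the greatest order of a pole.

For $N$ consecutive large values of $t_0$,

$$a_{ij}(t_0+Nu)=\kappa\sum_\nu\pi_\nu(u)\beta^{-\nu u}\qquad(u\ge0),$$

where the polynomials $\pi_\nu$ depend on $i,j,t_0$ and have degree at most $d$. Their coefficients solve an invertible confluent Vandermonde system over $\mathbb Q(\beta)$, so by (ii) they lie in $\mathbb Q(\beta)$. Choose a positive integer $L$ such that every $L\pi_\nu$ has coefficients in $\mathbb Z[\beta]$.

For $\zeta\in\mathbb Z[\beta]$ and an integer $y$, define

$$W_i(y;\zeta,\nu)=\sum_{u\in\mathbb Z}\big\|\zeta\,u^i\beta^{\,y-\nu u}\big\|.$$

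This sum is finite because $\|\zeta\beta^s\|$ decays geometrically as $s\to\pm\infty$. For $s\ge0$ the decay holds because the trace of $\zeta\beta^s$ is an integer.

Let $k$ be the integer nearest to $L\beta^{\Lambda m}/\kappa$. This rounding changes $ka_{ij}(t)$ by at most $a_{ij}(t)$, which is summable. Thus $D(k)$ is at most a constant plus a fixed finite sum of terms $W_i(\Lambda m;\zeta,\nu)$ with $i\le d$. It suffices to prove the following claim.

*Claim.* There is an infinite set $\mathcal M_d$ of positive integers such that, for each $i\le d$, $j\in\mathbb Z$, $\zeta\in\mathbb Z[\beta]$ and $\nu\mid\Lambda$, the sum $W_i(j\Lambda m;\zeta,\nu)$ is bounded for $m\in\mathcal M_d$.

For $d=0$, shifting $u$ shows that $W_0(j\Lambda m;\zeta,\nu)=W_0(0;\zeta,\nu)$. We take $\mathcal M_0$ to be all positive integers.

For $d\ge1$, property (iii) applies and we use induction. Let $\mathcal M_d$ consist of the integers

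$$m^*=\beta^{\Lambda m}\quad(\beta\text{ an integer}),\qquad m^*=\beta^{\Lambda m}+\beta^{-\Lambda m}\quad(\beta\text{ quadratic}),$$

with $m\in\mathcal M_{d-1}$. The substitution $u=s+j(\Lambda/\nu)m^*$ gives

$$W_i(j\Lambda m^*;\zeta,\nu)=\sum_{s\in\mathbb Z}\big\|\zeta\,\big(s+j(\Lambda/\nu)m^*\big)^i\beta^{-\nu s}\big\|.$$

Expand the power and use the subadditivity of $\|\cdot\|$. The term $\zeta s^i\beta^{-\nu s}$ contributes the constant $W_i(0;\zeta,\nu)$. Each other term is a fixed integer multiple of $\zeta s^{i'}\beta^{j'\Lambda m-\nu s}$ with $i'\le d-1$ and $|j'|\le d$. Its contribution is bounded by the induction hypothesis. ∎

### Proof of Theorem 2

The second assumption of Theorem 5 holds. The matrix $Q_*$ is diagonally similar to a symmetric tridiagonal matrix with positive off-diagonal entries. Its eigenvalues are therefore real and simple, and each has positive weight in the spectral expansion of $(Q_*^t)_{11}$. So $\Theta$ consists of the reciprocals of all the nonzero eigenvalues, and all poles are simple.

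Property (i) of Theorem 5 is thus the stated condition on the eigenvalues. Property (ii) implies $p_{ij}=a_{ij}(t)/\sum_la_{il}(t)\in\mathbb Q(\beta)$ for $i\ge1$ and a suitable large $t$. Conversely, if all $p_{ij}\in\mathbb Q(\beta)$, property (ii) holds with $\kappa=1$. This proves part (i). The sufficiency proof with $d=0$ gives part (ii).

Since $Q_*$ is primitive, the reciprocal of its largest eigenvalue is the only pole of that modulus. By Lemma 1 it is a Pisot number, which proves part (iii). ∎

### Proof of Theorem 3

The increments of the martingale (A.4) are uniformly bounded. Its total conditional variance is $V=\sum_{t\ge0}\varphi(K(t))$, where

$$\varphi(K)=\sum_{i\ge1}\big(g_{i,i-1}-g_{i,\min(i+1,n)}\big)^2\,v(K_ip_{i,i-1}).$$

The function $\varphi$ is Lipschitz, and $EV=k^2\operatorname{var}R_k\ge cD(k)$ by Theorem 1. Let $\Phi(K)$ be the mean of $V$ when the process starts from the count vector $K$.

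Both $\lfloor K_ip_{i,i-1}+U\rfloor$ and $K_i-\lfloor K_ip_{i,i-1}+U\rfloor$ are nondecreasing in the integer $K_i$. Two processes that start from $K\le\hat K$ and use the same uniforms therefore stay ordered. Their mean difference at time $t$ is $(\hat K-K)Q^t$, so $|\Phi(\hat K)-\Phi(K)|\le C|\hat K-K|_1$. Passing through coordinatewise maxima extends this bound to all pairs.

The Doob decomposition of $V$ and (A.3) now give

$$\operatorname{var}V=\sum_{t\ge1}E\operatorname{var}\big(\Phi(K(t))\mid K(t-1)\big)\le CS\le CD(k).$$

If $D(k)\to\infty$, then $V/EV\to1$ in probability. The martingale central limit theorem (Hall and Heyde 1980, Corollary 3.1) requires only this and the conditional Lindeberg condition, which follows from the bounded increments. We apply it after truncating at a time beyond which the remaining variance tends to 0.

Conversely, suppose that $D(k)$ is bounded on a subsequence. By Theorem 1(ii), each $N_{ij}$ has bounded variance. By Chebyshev's inequality, the integer vector $(N_{ij})$ lies in a box of bounded size with probability at least $1/2$. Hence $R_k$ has an atom whose mass is bounded away from 0, which precludes a normal limit. ∎

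### Proof of Theorem 4

Put $p=\rho/(1+\rho)$ and $\bar p=1-p$. For $n=1$ we have $Q_*=(p)$, and Theorem 2 gives (i).

If also $\rho=1/2$, the only pole is 3, and (3) shows directly that $D(3^m)$ is bounded. If $D(2^m)$ were bounded on a subsequence, we could compare (A.7) with $k=2^m$ in Lemma 3(ii). This would give $2^a=3^b$, which is impossible. So (iv) holds.

Now let $n\ge2$ and $r=\sqrt\rho$. Define $u_0=1$, $u_1=x$ and $u_{m+1}=xu_m-u_{m-1}$. The eigenvalues of $Q_*$ are $\sqrt{p\bar p}\,x$, where $x$ solves $u_n(x)=ru_{n-1}(x)$. The polynomials $u_n$ and $u_{n-1}$ have opposite parity and no common zero. Hence $x$ and $-x$ are never both solutions.

Suppose that the chain is resonant, with $\beta$ as in Theorem 2, and let $\lambda$ be an eigenvalue. The characteristic polynomial has coefficients in $\mathbb Q(\beta)$, and a power of $\lambda$ lies in that field. Every conjugate of $\lambda$ over $\mathbb Q(\beta)$ is therefore an eigenvalue equal to $\pm\lambda$. Since $-\lambda$ is not an eigenvalue, $\lambda\in\mathbb Q(\beta)$.

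Any positive rational power of $\beta$ that lies in $\mathbb Q(\beta)$ is a Pisot number. In particular,

$$|\lambda|/|\lambda'|\ge\psi\quad\text{for all eigenvalues with }|\lambda|>|\lambda'|. \tag{A.11}$$

*The case $n\ge3$.* Under the usual monotone coupling, the tour length is nondecreasing in $n$ and in $\rho$. Hence so is the largest eigenvalue. For $n=3$ and $\rho=1/2$ it equals $y/3$, where $y$ is the largest root of $y^3-y^2-4y+2$. This cubic is negative at $2.3$, so $y/3>0.766>1/\psi$. Theorem 2(iii) therefore excludes $\rho\ge1/2$.

Let $\rho<1/2$, so that $r<0.708$. The odd function $f_n=u_n/u_{n-1}$ increases from $-\infty$ to $\infty$ on $(2\cos(\pi/n),\infty)$. Let $x_-<x_+$ be the points of this interval at which $f_n=-r$ and $f_n=r$. Then $\sqrt{p\bar p}\,x_+$ and $-\sqrt{p\bar p}\,x_-$ are eigenvalues. Also $x_+<2$, because $f_n(2)=(n+1)/n$.

- For $n\ge5$, we have $x_->2\cos(\pi/5)>1.6$, so $x_+/x_-<1.25$.
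- For $n=4$, we have $f_4(1.52)<-1.25$, so $x_+/x_-<2/1.52<1.316$.
- For $n=3$, we have $f_3(1.28)<-0.72$ and $f_3(1.66)>0.71$, so $x_+/x_-<1.66/1.28<1.3$.

Each case contradicts (A.11), which proves (iii).

*The case $n=2$.* The eigenvalues have sum $p$ and product $-p\bar p$. Write them as $1/y$ and $-1/(yw)$ with $y,w>1$. Then $p=(w-1)/(yw)$ and $\bar p=1/(y(w-1))$. The relation $p+\bar p=1$ and the definition of $\rho$ become

$$(y-1)\,w\,(w-1)=1,\qquad\rho=(w-1)^2/w.$$

Under resonance, $y$ and $w$ are rational powers of $\beta$ that lie in $\mathbb Q(\beta)$. So $y=u^a$ and $w=u^b$ for some $u>1$ and coprime positive integers $a,b$. By Bézout's identity $u\in\mathbb Q(\beta)$, so $u$ is a Pisot number. It satisfies

$$(u^a-1)\,u^b\,(u^b-1)=1. \tag{A.12}$$

The left side increases in $u$, $a$ and $b$. At $u=\psi$ it equals 1 for $(a,b)=(1,3)$ and $(2,2)$, and it equals $\psi$ for $(5,1)$. Since $u\ge\psi$, only six coprime pairs remain. Their roots are as follows.

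| $(a,b)$ | $(1,1)$ | $(1,2)$ | $(1,3)$ | $(2,1)$ | $(3,1)$ | $(4,1)$ |
|---|---|---|---|---|---|---|
| $u$ | $\psi^2$ | $\chi$ | $\psi$ | in $(1.51,1.52)$ | in $(1.40,1.41)$ | in $(1.33,1.34)$ |

By Dufresnoy and Pisot (1955), the Pisot numbers below $1.53$ are, to four decimal places, $1.3247$, $1.3803$, $1.4433$, $1.4656$ and $1.5016$. This excludes the last three pairs. The first three give the values of $\rho$ in Table 1. For each of these, $p\in\mathbb Q(u)$ and the eigenvalues are $u^{-a}$ and $-u^{-a-b}$, so Theorem 2(i) shows that the chain is resonant. This proves (ii). ∎
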